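\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\title{The Fisher Rank Bound on the Generalization Error\\ of Biased Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seroussi and Zeitouni bounded the generalization error of unbiased estimators from below by $\sigma^2\Rank(I)/M$. Here $\sigma^2$ is the noise variance, $M$ the sample size and $I$ the Fisher information. We extend this bound, with its sharp constant, to arbitrary estimators, by counting only the eigenvalues of $I$ above a threshold $K$. For models that are polynomial of degree $k$ in the parameters, $K$ is polynomial in $k$ at any fixed relative accuracy. It does not depend on the dimension, the input distribution, the curvature of the model or the condition number of $I$. The bound holds at every sample size in the local minimax sense, around most parameters. It also holds for the Bayes error under the Gaussian prior, apart from $O(\log 2k)$ dyadic ranges of sample sizes in each interval $[M_0,KM_0]$. This number of exceptions is of optimal order, and the Bayesian statement extends to smooth models. The proofs use a decomposition of polynomial images of Gaussian measure into nearly flat pieces, at a scale that is independent of the dimension.
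\end{abstract}

\section{Introduction}

A model with $r$ effective parameters, fitted to $M$ samples with noise variance $\sigma^2$, is expected to have prediction error about $\sigma^2r/M$. Seroussi and Zeitouni \cite[Theorem 3.8]{SZ} proved a general lower bound of this form: every unbiased estimator has error at least
\begin{equation}\label{eq:SZ}
\frac{\sigma^2}{M}\Rank(I(\theta)),
\end{equation}
where $I(\theta)$ is the Fisher information at the true parameter. For nonlinear networks in high dimension, \eqref{eq:SZ} can far exceed the error of the zero predictor. They concluded that good estimators must be biased, and treated biased estimators by a layerwise van Trees inequality. That inequality averages the gradient of the network over the prior, and so loses most of the rank. A two-layer network with $d$ inputs and $N$ hidden units has about $Nd$ parameters, while the two layerwise bounds retain $d$ and $N$ directions.

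We ask how much of \eqref{eq:SZ} survives when bias is allowed. Small eigenvalues of $I$ must be discarded, since an estimator can shrink in those directions. The question is how large an eigenvalue must be to cost the full $\sigma^2/M$. A Taylor expansion gives a threshold that grows with the second derivatives of the model. This is of little help when the eigenvalues of $I$ have different orders of magnitude, because the quadratic terms in the strong directions can swamp the linear terms in the weak ones.

We show that for polynomial models the threshold depends only on the degree $k$ and on the desired accuracy $\eps$. Write $\Rank_K(I)$ for the number of eigenvalues of $I$ that are at least $K$, the parameters being scaled to have a standard Gaussian prior. With $K=(2k)^{C/\eps^4}$, the quantity
\[
(1-\eps)\frac{\sigma^2}{M}\Rank_K(I(\theta))
\]
bounds the error of arbitrary estimators from below in two senses. Theorem \ref{thm:minimax} is a local minimax statement, valid at every sample size. Theorem \ref{thm:bayes} concerns the average over the Gaussian prior, which is the criterion of \cite{SZ}, and is valid at most sample sizes. Examples show that the leading constant cannot be raised, that $K$ must grow polynomially in $k$, and that our count of exceptional sample sizes has the right order in $k$.

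\subsection{Related literature}
For a fixed regular model and $M\to\infty$, the sharp constant is given by the local asymptotic minimax theorem of H\'ajek and Le Cam \cite{Hajek}. Finite-sample versions follow from the van Trees inequality and its relatives \cite{BMZ,GL,ALPC,GS,TK}. These involve gradients and information quantities averaged over a prior. To recover \eqref{eq:SZ} from them, one must control the variation of those quantities in the model at hand. Theorem \ref{thm:bayes} is close in spirit to the results of Rissanen \cite{Ris} and of Barron and Hengartner \cite{BH}, which limit superefficiency by summing over sample sizes, in fixed dimension. We know of no earlier bound for general nonlinear polynomial models that has the sharp constant and a threshold free of dimension and curvature.

Exact errors are known for particular networks with Gaussian inputs. In the regime $M\asymp N\asymp d$ of \cite{SZ}, the Bayes error was predicted in \cite{CKZ} and established, for odd activations, in \cite{CTBB}. For $M\asymp d^2$, quadratic networks are treated in \cite{MTMKZ}, and more general networks by non-rigorous methods in \cite{BCNPS,NB}. Our theorems do not give a full learning curve. In return they need no assumption on the architecture or the input law, and no limit is taken.

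The proofs draw on several earlier ideas. Lemma \ref{lem:packing} is a weighted form of Yomdin's quantitative Sard theorem \cite{YC}. The dependence of that theorem on the dimension of the domain is studied in \cite{LRT}, and covering numbers of polynomial images in \cite{ZK}. We need constants that are also independent of the target dimension, and we give a direct proof. Obtaining noise stability by restricting a polynomial to a random circle is Kane's method \cite{Kane}. The accounting of entropy across scales is familiar from fractal geometry \cite{Hoch}. The density in Lemma \ref{lem:fill} is essentially the normalized maximum likelihood density, whose geometry is studied in \cite{Mou}. Lemma \ref{lem:linear} is related to the Wasserstein continuity of entropy \cite{PW}.

\subsection{Organization}
Section \ref{sec:model} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:perf} tests them against explicit estimators. Section \ref{sec:proofs} contains the proofs. The standard facts that we use are listed in Appendix \ref{sec:background}, as (A1)--(A5).

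\subsection{Notation}
The letter $C$ denotes absolute constants, which may change between occurrences. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of a Hilbert space of functions, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The standard Gaussian measure is $\gamma$, and $Z,Z'$ are standard Gaussian vectors independent of all else. The unit sphere of $\R^{m+1}$ is $S^m$, and $\omega_n$ is the volume of the unit ball of $\R^n$. The orthogonal projection on an affine subspace $T$ is $\pi_T$. Differential entropy is denoted by $h$. A dyadic interval is one of the form $[2^j,2^{j+1})$.

\section{Model and problem statement}\label{sec:model}

\subsection{A general learning model}
Let $p$ be a probability measure on an arbitrary input space. Let $f_\theta\in L^2(p)$ be indexed by $\theta\in\R^P$, with prior $\theta\sim\gamma$. The data are $(x_i,y_i)_{i\le M}$, where the $x_i$ are independent with law $p$ and
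\begin{equation}\label{eq:model}
y_i=f_\theta(x_i)+\sigma Z_i,\qquad \sigma>0.
\end{equation}
An estimator $\hat y$ is any measurable map from the data to $L^2(p)$. Its generalization error and the Bayes error are
\[
\mathcal R(\theta,\hat y)=\E\big[\|\hat y-f_\theta\|^2\,\big|\,\theta\big],\qquad
\mathcal E_M=\inf_{\hat y}\int\mathcal R(\theta,\hat y)\,d\gamma(\theta).
\]
The Fisher information is
\[
I(\theta)=\frac M{\sigma^2}A(\theta),\qquad A(\theta)=\int\nabla_\theta f_\theta(x)\nabla_\theta f_\theta(x)^T\,dp(x).
\]
Each theorem uses one of the following assumptions.

\begin{assumption}\label{ass:poly}
The map $\theta\mapsto f_\theta$ is a polynomial of degree at most $k$, where $k\ge1$, with coefficients in $L^2(p)$.
\end{assumption}

\begin{assumption}\label{ass:sob}
The map $\theta\mapsto f_\theta$ is weakly differentiable and $\E\|f_\theta\|^2+\E\Tr A(\theta)<\infty$.
\end{assumption}

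Under Assumption \ref{ass:sob}, let $f_\theta=\sum_{l\ge0}f^{(l)}_\theta$ be the Hermite expansion in $\theta$. Then $\E\Tr A=\sum_l l\,\E\|f_\theta^{(l)}\|^2$, and we denote the tails of this series by
\[
e_k=\sum_{l>k}l\,\E\|f^{(l)}_\theta\|^2 .
\]
Assumption \ref{ass:poly} implies Assumption \ref{ass:sob} with $e_k=0$.

\subsection{The feed-forward setup}
The networks of \cite{SZ} fit this framework once the weights are rescaled to unit variance. A network with $L$ layers and a polynomial activation of degree $\ell$ satisfies Assumption \ref{ass:poly} with $k=1+\ell+\dots+\ell^{L-1}$. This holds for all widths and all input laws with enough moments, and weight sharing does not change it. Our examples use the two-layer network with activation $\phi$,
\begin{equation}\label{eq:two}
f_\theta(x)=\frac1{\sqrt N}\sum_{i=1}^N v_i\,\phi\big(W_i\cdot x/\sqrt d\big),\qquad \theta=(v,W),\quad x\in\R^d .
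\end{equation}

\section{Main results}\label{sec:main}

The first theorem bounds the worst-case error on a small neighborhood of a parameter $\theta_0$. The estimator may depend on $\theta_0$.

\begin{theorem}\label{thm:minimax}
Let Assumption \ref{ass:poly} hold, let $\eps\in(0,1)$, and put $K=(2k)^{C/\eps^4}$. For all integers $M,r\ge1$ and all $\sigma>0$, the following is true for $\theta_0$ outside a set of prior measure at most $\eps$. If $\Rank_K(I(\theta_0))\ge r$, then
\begin{equation}\label{eq:minimax}
\inf_{\hat y}\ \sup_{\theta\in\mathcal N(\theta_0)}\mathcal R(\theta,\hat y)\ \ge\ (1-\eps)\frac{\sigma^2r}{M},
\end{equation}
where
\[
\mathcal N(\theta_0)=\Big\{\theta:\ |\theta-\theta_0|<\eps\sqrt P,\quad \|f_\theta-f_{\theta_0}\|^2<K\frac{\sigma^2r}M\Big\}.
\]
\end{theorem}

The second theorem concerns the Gaussian prior itself.

\begin{theorem}\label{thm:bayes}
Let Assumption \ref{ass:sob} hold, and fix $\sigma>0$, $\eps\in(0,1)$, an integer $k\ge1$ and $K\ge2$. Call a sample size $M$ exceptional if it violates
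\begin{equation}\label{eq:bayes}
\mathcal E_M\ \ge\ (1-\eps)\frac{\sigma^2}{M}\,\E\Rank_K(I(\theta))-\frac{56}{\eps}\,e_k .
\end{equation}
For every $M_0\ge1$, the exceptional sample sizes in $[M_0,KM_0]$ are contained in at most $C\eps^{-3}\log(2k)$ dyadic intervals.
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}.

\begin{remark}
For polynomial models the last term of \eqref{eq:bayes} vanishes. The interval $[M_0,KM_0]$ meets about $\log_2K$ dyadic intervals. With $K$ as in Theorem \ref{thm:minimax}, at most a fraction $\eps$ of them contain an exception.
\end{remark}

\begin{remark}
No bound is assumed on the coefficients of the polynomial or on the largest eigenvalue of $I$. The model need not be identifiable, and there is no restriction on the relative sizes of $P$, $M$ and $r$. For a fixed model and a fixed $\theta_0$, we have $\Rank_K(I(\theta_0))=\Rank(I(\theta_0))$ for large $M$, which recovers the expression \eqref{eq:SZ}.
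\end{remark}

\begin{remark}
Exceptional sample sizes do occur when $K=\sqrt k$; see Section \ref{sec:perf}. We do not know whether they disappear once $K$ is large in terms of $k$ and $\eps$. The powers of $\eps$ have not been optimized.
\end{remark}

\subsection{Special cases}
\subsubsection{Polynomial activation}
For two-layer networks, the threshold is passed as soon as $M/\sigma^2$ is large compared with the number of weights.

\begin{corollary}\label{cor:two}
Consider \eqref{eq:two} with standard Gaussian inputs and a fixed polynomial $\phi$ of degree $\ell\ge3$. Suppose that $N,d\to\infty$, $N=o(d^2)$ and $M/(\sigma^2Nd)\to\infty$. Then $\Rank_K(I(\theta))/(Nd)\to1$ in probability, for every fixed $K$. Consequently, for fixed $\eps$, inequality \eqref{eq:minimax} holds with $r=\lceil(1-\eps)Nd\rceil$ on a set of $\theta_0$ of prior measure at least $1-\eps-o(1)$.
\end{corollary}

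\begin{proof}
Put $w_i=W_i/\sqrt d$, and let $a$ be the leading coefficient of $\phi$. The projections of $\phi(w\cdot x)$ and $\phi(w'\cdot x)$ on the Hermite polynomials of degree $\ell$ in $x$ have inner product $a^2\ell!\,(w\cdot w')^\ell$. Differentiating in $w$ and $w'$, we see that the $W$-block of $A$ dominates the matrix with blocks $a^2\ell!\,\ell\,(Nd)^{-1}v_iv_j\Gamma_{ij}$, where
\[
\Gamma_{ij}=(w_i\cdot w_j)^{\ell-1}\Id+(\ell-1)(w_i\cdot w_j)^{\ell-2}w_jw_i^T .
\]
With probability tending to one, $\Gamma_{ii}\succeq\frac34\Id$ for all $i$. Moreover
\[
\E\sum_{i\ne j}\|\Gamma_{ij}\|_{\HS}^2=O(N^2d^{2-\ell})=o(Nd).
\]
Hence, in probability, all but $o(Nd)$ eigenvalues of $\Gamma$ exceed $1/2$. For fixed $\eta>0$, with probability tending to one, at most $\eta N$ of the $|v_i|$ are below $\eta$. So $A$ has at least $(1-\eta-o(1))Nd$ eigenvalues above $a^2\eta^2/(Nd)$. Since $P=N(d+1)$ and $\eta$ is arbitrary, the first claim follows. The second is Theorem \ref{thm:minimax} with $k=\ell+1$.
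\end{proof}

\subsubsection{Smooth activation}
Let $\phi$ in \eqref{eq:two} have bounded derivatives of all orders, as tanh and the sigmoid do. Suppose that each moment of $b=|x|/\sqrt d$ is bounded uniformly in $d$. If $c_l(b)$ are the coefficients of $z\mapsto\phi(bz)$ in the orthonormal Hermite basis, then
\[
e_k=\E_x\sum_{l\ge k}(l+1)c_l(b)^2,\qquad
\sum_{l\ge j}\frac{l!}{(l-j)!}\,c_l(b)^2=b^{2j}\,\E\,\phi^{(j)}(bZ)^2 .
\]
Thus $e_k=O(k^{-j})$ for every $j$, uniformly in $N$ and $d$. With $\eps$ fixed and $K=(2k)^{C/\eps^4}$, the correction in \eqref{eq:bayes} therefore decays faster than any power of $K$. This argument does not apply to the ReLU, whose Hermite tails decay only polynomially.

\section{Performance evaluation}\label{sec:perf}
We compare the bounds with estimators whose error can be computed. Each comparison limits a possible improvement of the theorems.

\subsection{The leading constant}
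Take $f_\theta(x)=\theta\cdot x$ with $x$ standard Gaussian in $\R^r$. Then $\Rank_K(I)=r$ once $M\ge K\sigma^2$. For $M>r+1$, least squares has error $\sigma^2r/(M-r-1)$ at every $\theta$. So $1-\eps$ cannot be replaced by a constant larger than one in either theorem.

\subsection{The dependence on the degree}
Let $P=r=1$, and let $f_\theta$ be the constant function $T_k(\theta/3)$, where $T_k$ is the Chebyshev polynomial. Take $\sigma^2=4M$ and $\eps=1/4$. If $|\theta_0|\le2$, the zero estimator has error at most $1$ on $\mathcal N(\theta_0)$, whereas the right side of \eqref{eq:minimax} is $3$. Writing $\theta_0=3\cos\psi$, we have $I(\theta_0)\ge k^2\sin^2(k\psi)/36$. For large $k$, this exceeds $k^2/144$ on a subset of $[-2,2]$ of prior measure above $1/2$. Hence Theorem \ref{thm:minimax} requires $K\ge k^2/144$.

Next let $f_\theta$ be the constant function $P^{-1/2}\sum_iH_k(\theta_i)$, where $H_k$ is the orthonormal Hermite polynomial. The zero estimator shows that $\mathcal E_M\le1$. The matrix $A$ has rank one, and its nonzero eigenvalue tends to $k$ in probability as $P\to\infty$. Take $\sigma^2=k$, $K=\sqrt k$, $\eps=1/2$ and $P$ large. Then every $M\in[2\sqrt k,k/4]$ is exceptional. So the order $\log(2k)$ in Theorem \ref{thm:bayes} is optimal.

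\subsection{Atypical parameters}
Let $f_\theta(x)=(\theta_1+\lambda\theta_2^2)x_1+\theta_2x_2$, with $x$ standard Gaussian in $\R^2$ and $M\ge K\sigma^2$. Then $\Rank_K(I(0))=2$, while $\theta_2^2\le4/\lambda$ on $\mathcal N(0)$. As $\lambda\to\infty$, the worst-case error on $\mathcal N(0)$ of regression on $x_1$ alone tends to $\sigma^2/(M-2)$. This is about half of $2\sigma^2/M$. So Theorem \ref{thm:minimax} cannot hold at every $\theta_0$, even in degree two.

\section{Proof of the main theorems}\label{sec:proofs}

We first state three results from which the theorems follow, and prove them afterwards.

Let $F$ be a polynomial map of degree at most $k$ from $\R^P$ to a Hilbert space $H$. Fix an integer $m\ge1$ and a number $R\ge2$, and put
\[
\rho=R^{-3},\qquad\tau=R^{-4},\qquad
B=\{\theta:\ DF(\theta)\text{ has at least $m$ singular values}\ge1\}.
\]
Let $\Theta$ be a $P\times(m+1)$ standard Gaussian matrix, and let $u_0$ be independent and uniform on $S^m$. Let $\mu$ be the uniform probability measure on the cap $\mathcal K=\{u\in S^m:|u-u_0|\le\rho\}$. If $u\sim\mu$ given $(\Theta,u_0)$, then $u$ is uniform on $S^m$ and independent of $\Theta$. In particular $\Theta u\sim\gamma$.

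A Borel set $U\subset\mathcal K$ with $\mu(U)>0$ is a \emph{$Q$-flat piece} if there are an $m$-dimensional affine subspace $T\subset H$ and a point $c\in T$ with the following properties.
\begin{itemize}
\item[(F1)] For $u\in U$, we have $\|F(\Theta u)-c\|\le2\rho\sqrt m$ and $\dist(F(\Theta u),T)\le\tau\sqrt m$.
\item[(F2)] For $u\sim\mu(\cdot\,|\,U)$, the density of $\pi_TF(\Theta u)+\tau Z$ on $T\cong\R^m$ is at most $(Q/\rho)^m$.
\end{itemize}
Thus the image of a flat piece lies close to a disc and is spread over it, up to a factor $Q^m$.

\begin{proposition}\label{prop:flat}
Let $\eps\in(0,1)$, $R\ge48k/\eps$ and $Q=(2k)^{C/\eps}$. There is a Borel function $b(\Theta,u_0)\le1$ with $\E b\ge\gamma(B)-\eps$ and the following property. Almost surely, the set $\{u\in\mathcal K:\Theta u\in B\}$ contains finitely many disjoint $Q$-flat pieces of total $\mu$-measure at least $b$.
\end{proposition}

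It is essential that $Q$ does not depend on $R$. The next lemma turns flatness into a bound on the error. In it, the data are $X$ and $Y=f(X)+\sigma Z$, where $v\mapsto v(X)$ is a random linear map from $H$ to a Euclidean space such that
\begin{equation}\label{eq:design}
\E|v(X)|^2=M\|v\|^2\qquad\text{for all }v\in H.
\end{equation}
This covers \eqref{eq:model}. It also covers $n$ independent copies of \eqref{eq:model}, with $H=L^2(p)^n$.

\begin{lemma}\label{lem:linear}
Put $s=\sigma/\sqrt M$ and let $\eps,t>0$. Let $f,g$ be random elements of $H$, jointly independent of $(X,Z)$. Suppose that $g$ has a bounded density and a finite second moment on an $m$-dimensional affine subspace, and that
\[
\E\|f-g\|^2\le t^2ms^2,\qquad h\big(g+\tfrac s\eps Z'\big)-h(g)\le m\Delta .
\]
Then every estimator satisfies $\E\|\hat y-f\|^2\ge ms^2(1-\eps^2-2\Delta-5t)$.
\end{lemma}

Property (F2) makes $\Delta$ small at most scales $s$, and this will give Theorem \ref{thm:bayes}. To reach a prescribed scale we change the prior, by means of the following lemma.

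\begin{lemma}\label{lem:fill}
Let $\mathcal U=\{u\in S^m:\chi(u)\le0\}$, where $\chi$ is a polynomial of degree at most $2k$ whose restriction to $S^m$ has $0$ as a regular value. Let $x:\R^{m+1}\to\R^m$ be a polynomial map of degree at most $k$. Suppose that, for some $R\ge2$ and $Q\ge2k$,
\[
\max_{\mathcal U}|x|\le R\sqrt m,\qquad\int_{\R^m}e^{-\dist(y,\,x(\mathcal U))^2/2}\,dy\ge(R/Q)^m .
\]
Then there are random points $u\in\mathcal U$ and $g\in\R^m$, the latter with a bounded, locally Lipschitz density $q$, such that
\[
\E|g-x(u)|^2=\int|\nabla\log q|^2\,q\ \le\ Cm\,\frac{\log Q}{\log R}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:minimax}}
It suffices to prove the theorem for $\eps<1/17$, with $1-17\eps$ in \eqref{eq:minimax} and an exceptional set of measure $2\eps$. Take $F(\theta)=f_\theta$, $m=r\le P$ and $R=K^{1/8}$. Multiplying $f$ and $\sigma$ by a common constant, we may assume that $s=\sigma/\sqrt M$ equals $\tau/\eps$. Then $Ks^2\ge1$, so $\Rank_K(I(\theta_0))\ge m$ implies $\theta_0\in B$.

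Let $\mathcal O$ be the set of $\theta_0$ for which some prior, compactly supported in $\mathcal N(\theta_0)$, has Bayes error at least $(1-17\eps)ms^2$. This set is open. Since worst-case error dominates Bayes error, it is enough to show that $\gamma(B\setminus\mathcal O)\le2\eps$.

Fix $(\Theta,u_0)$ with $\|\Theta\|_{\rm op}\le3\sqrt P/\eps$, and fix a $Q$-flat piece $U$, with its $T$ and $c$. Define $\mathcal U$ by the polynomial
\[
\chi(u)=\frac{|u-u_0|^2}{\rho^2}+\frac{\|F(\Theta u)-c\|^2}{4\rho^2m}+\frac{\dist(F(\Theta u),T)^2}{\tau^2m}-\beta,
\]
where $\beta\in(3,4)$ is chosen by Sard's theorem so that $0$ is a regular value. By (F1), $U\subset\mathcal U$. On $\mathcal U$,
\begin{equation}\label{eq:onU}
|u-u_0|\le2\rho,\qquad\|F(\Theta u)-c\|\le4\rho\sqrt m,\qquad\dist(F(\Theta u),T)\le2\tau\sqrt m .
\end{equation}
Put $x(u)=(\pi_TF(\Theta u)-c)/s\in\R^m$. Then $|x|\le4\eps R\sqrt m\le R\sqrt m$ on $\mathcal U$. By (F2), for $u\sim\mu(\cdot\,|\,U)$ the density of $x(u)+\eps Z$ is at most $(Q/\eps R)^m$. Therefore
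\[
\int e^{-\dist(y,\,x(\mathcal U))^2/2}dy\ge\Big(\frac{\eps R}Q\Big)^m\E e^{-\eps^2|Z|^2/2}\ge\Big(\frac{\eps R}{2Q}\Big)^m .
\]
We apply Lemma \ref{lem:fill} with $2Q/\eps$ in place of $Q$. If the constant in the definition of $K$ is large enough, it gives a pair $(u,g)$ with
\[
\E|g-x(u)|^2=\int|\nabla\log q|^2q\le\eps^3m .
\]
Now apply Lemma \ref{lem:linear} to $F(\Theta u)$ and $c+sg$. Their mean square distance is at most $4\tau^2m+\eps^3s^2m$, so we may take $t=3\eps$. By (A5) we may take $\Delta=\eps/2$. Hence the law of $\Theta u$ is a prior with Bayes error at least $(1-17\eps)ms^2$.

This prior is supported on the compact set $\Theta\mathcal U$. If $\theta\in\Theta\mathcal U$ and $\theta_0\in\Theta U$, then \eqref{eq:onU} and (F1) give
\[
|\theta-\theta_0|\le9\rho\sqrt P/\eps<\eps\sqrt P,\qquad
\|f_\theta-f_{\theta_0}\|^2\le36\rho^2m=36\eps^2R^2s^2m<Ks^2m .
\]
Thus $\Theta U\subset\mathcal O$ for every $Q$-flat piece $U$.

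Finally, $\E\|\Theta\|_{\rm op}\le\sqrt P+\sqrt{m+1}\le3\sqrt P$, so our condition on $\Theta$ fails with probability at most $\eps$. Since $\Theta u\sim\gamma$ when $u\sim\mu$, Proposition \ref{prop:flat} yields $\gamma(B\cap\mathcal O)\ge\gamma(B)-2\eps$. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}
We prove the statement with $14\eps$ in place of $\eps$, for $\eps<1/14$. Put $R=K^{1/8}$. We may assume that $R\ge48k/\eps^4$, since otherwise $[M_0,KM_0]$ meets only $C\log(2k/\eps)$ dyadic intervals. Splitting the interval in eight, it suffices to consider $[M_0,RM_0]$.

Write $s_M=\sigma/\sqrt M$, and rescale $f$ and $\sigma$ so that $s_{RM_0}=\tau/\eps$. Throughout the interval we then have
\begin{equation}\label{eq:scales}
\tau\le\eps s_M\le2s_M/\eps\le\rho .
\end{equation}
Let $\mathcal M$ consist of one exceptional $M\in[M_0,RM_0]$ from each dyadic interval that contains one. We may assume that $\mathcal M$ is not empty.

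\paragraph{Truncation.}
Let $\bar f=\sum_{l\le k}f^{(l)}$, so that $\E\|f_\theta-\bar f_\theta\|^2\le\E\|D(f-\bar f)\|_{\HS}^2=e_k$. Let $\bar r$ be the expected number of singular values of $D\bar f$ that are at least $1$. The quantity $\Rank_K(I)$ counts the singular values of $Df$ that are at least $s_M/\tau$, and $s_M/\tau\ge2$. Weyl's inequality therefore gives $\E\Rank_K(I)\le\bar r+e_k$. Since $s_M\le1$, every $M\in\mathcal M$ satisfies
\begin{equation}\label{eq:exc}
\mathcal E_M+3e_k/\eps<(1-14\eps)s_M^2\,\bar r .
\end{equation}
In particular $\bar r>0$.

\paragraph{Independent copies.}
Take $n$ independent copies of the model, so that now $\theta\in\R^{nP}$ and $H=L^2(p)^n$. Let $F^\ast$ and $F$ be the direct sums of the copies of $f$ and of $\bar f$, respectively. The map $F$ still has degree at most $k$. Put $m=\lfloor(1-\eps)n\bar r\rfloor$. By the law of large numbers, $\gamma(B)\to1$ as $n\to\infty$.

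Let $\mathcal R_M(\theta)$ be the error of the estimator that applies the Bayes rule for $M$ samples to each copy. Put
\[
\Phi(\theta)=\sum_{M\in\mathcal M}s_M^{-2}\Big(\mathcal R_M(\theta)+\frac3\eps\|F^\ast(\theta)-F(\theta)\|^2\Big)\ge0 .
\]
By \eqref{eq:exc},
\begin{equation}\label{eq:upper}
\E\Phi\le(1-14\eps)\,n\bar r\,|\mathcal M| .
\end{equation}

\paragraph{The bound on one piece.}
Fix a $Q$-flat piece $U$ for $F$. Write $\E_U$ for expectation when $\theta=\Theta u$ and $u\sim\mu(\cdot\,|\,U)$. The function $S(t)=h(\pi_TF(\theta)+tZ)$ is nondecreasing. By (F2), $S(\tau)\ge m\log(\rho/Q)$. By (F1) and (A5), $S(\rho)\le m\log(10\rho)$. Put
\[
\Delta_M=\frac{S(2s_M/\eps)-S(\eps s_M)}m .
\]
By \eqref{eq:scales}, the intervals $[\eps s_M,2s_M/\eps]$ lie in $[\tau,\rho]$. Each point belongs to at most $C\log(1/\eps)$ of those with $M\in\mathcal M$. Hence
\[
2\sum_{M\in\mathcal M}\Delta_M\le C\log(1/\eps)\log(10Q)\le C\eps^{-2}\log(2k)=:\Lambda .
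\]
Apply Lemma \ref{lem:linear} to $F^\ast(\theta)$ and to the vector $g$ obtained from $\pi_TF(\theta)$ by adding independent Gaussian noise of variance $\eps^2s_M^2$ along $T$. We may take $\Delta=\Delta_M$. By (F1) and \eqref{eq:scales} we may take
\[
t=\sqrt2\,\eps+t_M,\qquad t_M^2=\E_U\|F^\ast-F\|^2/(ms_M^2).
\]
Using $2t_M\le\eps+t_M^2/\eps$, we get
\[
\E_U\mathcal R_M\ge ms_M^2\big(1-11\eps-2\Delta_M-3t_M^2/\eps\big).
\]
Summing over $\mathcal M$ gives $\E_U\Phi\ge m\big((1-11\eps)|\mathcal M|-\Lambda\big)$.

\paragraph{Conclusion.}
Since $\Phi\ge0$, Proposition \ref{prop:flat} implies, for large $n$,
\[
\E\Phi\ge(\gamma(B)-\eps)\,m\,\big((1-11\eps)|\mathcal M|-\Lambda\big).
\]
Compare with \eqref{eq:upper}, divide by $n\bar r$ and let $n\to\infty$. This gives $(1-14\eps)|\mathcal M|\ge(1-13\eps)|\mathcal M|-\Lambda$, that is, $|\mathcal M|\le\Lambda/\eps$. \qed

\subsection{Proofs of Lemmas \ref{lem:linear} and \ref{lem:fill}}

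\begin{proof}[Proof of Lemma \ref{lem:linear}]
We may assume that $t\le1$. Reveal $c=g+(s/\eps)Z'$ to the estimator. We have
\begin{equation}\label{eq:hgc}
h(g\,|\,c)=h(g)+h(c\,|\,g)-h(c)\ge\frac m2\log\frac{2\pi es^2}{\eps^2}-m\Delta .
\end{equation}
Write $(Y-c(X))/\sigma=V_1+V_2+Z$, where $V_1=(g-c)(X)/\sigma$ and $V_2=(f-g)(X)/\sigma$. Let $\Sigma_i=\E[V_iV_i^T\,|\,X]$. The matrix $\Sigma_1$ has rank at most $m$. By \eqref{eq:design}, $\E\Tr\Sigma_1=m/\eps^2$ and $\E\Tr\Sigma_2\le mt^2$. Given $X$, the second moment matrix of $V_1+V_2+Z$ is at most
\[
\Sigma=\Id+(1+t)\Sigma_1+(1+1/t)\Sigma_2 .
\]
Conditioning reduces entropy, so $h(Y\,|\,c,X)\le h(Y-c(X)\,|\,X)$ and $h(Y\,|\,g,c,X)\ge h(\sigma Z)$. By (A5) and the concavity of the logarithm,
\begin{align*}
h(g\,|\,c)-h(g\,|\,c,X,Y)&=h(Y\,|\,c,X)-h(Y\,|\,g,c,X)\le\tfrac12\,\E\log\det\Sigma\\
&\le\frac m2\log\Big(1+\frac{1+t}{\eps^2}\Big)+\frac m2(t+t^2).
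\end{align*}
Combining this with \eqref{eq:hgc} and using (A5) again,
\[
\E\|\hat y-g\|^2\ge\frac m{2\pi e}\,e^{2h(g|c,X,Y)/m}\ge ms^2a,\qquad a=\frac{e^{-2\Delta-t-t^2}}{1+t+\eps^2}.
\]
Here $1-\eps^2-2\Delta-3t\le a\le1$. By the triangle inequality, $\E\|\hat y-f\|^2\ge ms^2(\sqrt a-t)_+^2\ge ms^2(a-2t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fill}]
For $w_0\in\R^{m+1}$, $w\in\R^m$ and $t\in[1,2]$, put $\alpha=t/R\le1$ and consider the function
\begin{equation}\label{eq:morse}
u\mapsto w_0\cdot u+\frac{w\cdot x(u)-\alpha|x(u)|^2/2}{1+\alpha}
\end{equation}
on the two manifolds $S^m$ and $S^m\cap\{\chi=0\}$. By (A3) and Fubini's theorem, we can fix $w_0$ with $|w_0|\le1$ such that, for almost every $(w,t)$, all its critical points are nondegenerate. They then correspond to nondegenerate solutions of the Lagrange equations. By (A1), their number is at most $N_0=2(2k)^{m+3}$.

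Define
\[
V(y)=\max_{u\in\mathcal U}\Big\{w_0\cdot u-\tfrac12|y-x(u)|^2\Big\},\qquad q=e^V\Big/\int e^V .
\]
The hypothesis gives $q\le e^2(Q/R)^m$. Let $u(y)$ be a Borel choice of maximizer, let $g\sim q$, and let $u=u(g)$. The function $V$ is semialgebraic, so it is $C^2$ on an open set $O$ of full measure. On $O$ we have $\nabla V(y)=x(u(y))-y$, which proves the identity in the lemma. Call the common value $J$.

The function $V(y)+|y|^2/2$ is convex and Lipschitz. Hence the eigenvalues $\kappa_i(y)$ of $-\nabla^2V(y)$ are at most $1$. For the same reason, the distributional Laplacian of $V$ is a measure whose singular part is nonnegative. Since $q$ has Gaussian tails, integration by parts gives
\begin{equation}\label{eq:J}
J=\int\nabla q\cdot\nabla V\le\E\sum_{i=1}^m\kappa_i(g)_+\le m .
\end{equation}

On $O$, define $\Psi_t(y)=\alpha y-\nabla V(y)$. If $\Psi_t(y)=w$, then
\[
y-x(u(y))=\frac{w-\alpha\,x(u(y))}{1+\alpha}.
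\]
So $u(y)$ is a critical point of \eqref{eq:morse} on one of the two manifolds, and it determines $y$. For almost every $(w,t)$, the point $w$ therefore has at most $N_0$ preimages. Let $\varphi$ be the standard Gaussian density on $\R^m$. By (A2) and Jensen's inequality, for almost every $t$,
\[
\E\log\frac{|\det D\Psi_t(g)|\,\varphi(\Psi_t(g))}{q(g)}\le\log\int_O|\det D\Psi_t|\,\varphi(\Psi_t)\le\log N_0 .
\]
We have $|\Psi_t(g)|\le2|g-x(u)|+2\sqrt m$, so $\E|\Psi_t(g)|^2\le16m$ by \eqref{eq:J}. Together with the bound on $q$, this yields
\[
\E\sum_{i=1}^m\log|R\kappa_i(g)+t|\le Cm\log Q .
\]
Integrate over $t\in[1,2]$. For $0\le\kappa\le1$ we have $\log(R\kappa+t)\ge\log(1+R\kappa)\ge\kappa\log R$. For every real $\kappa$ we have $\int_1^2(\log|R\kappa+t|)_-\,dt\le2$. It follows that $\E\sum_i\kappa_i(g)_+\le Cm\log Q/\log R$, and \eqref{eq:J} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flat}}
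The proof uses Lemmas \ref{lem:circle}, \ref{lem:volume} and \ref{lem:packing} below. We may assume that $H$ is finite dimensional and that $\gamma(B)>0$. Then $DF$ has rank at least $m$ almost everywhere, since its minors are polynomials.

Put $G(u)=F(\Theta u)/\sqrt m$, and let $DG(u)$ denote its derivative along the sphere. Let $\Pi_u$ be the orthogonal projection on the range of $DG(u)$, and put
\[
W(u)=DG(u)^TDG(u),\qquad D(u)=\det(\Id+W(u))^{1/2}.
\]

\paragraph{The good set.}
Let $\mathcal G$ be the set of $u\in\mathcal K$ such that $W(u)$ is invertible and
\begin{equation}\label{eq:good}
\Theta u\in B,\qquad\log\det(\Id+W(u)^{-1})\le\frac{9m}\eps,\qquad\|\Pi_u-\Pi_{u_0}\|_{\HS}^2\le\frac m{R^2}.
\end{equation}
Draw $u\sim\mu$. The restriction of $\Theta$ to $u^\perp$ is a standard Gaussian matrix independent of $\Theta u$. So $DG(u)$ has rank $m$ almost surely, and the same is true of $DG(u_0)$. Moreover, conditionally on $\Theta u\in B$, we have $W(u)\succeq W_0=\Omega^T\Omega/m$ with $\Omega$ an $m\times m$ standard Gaussian matrix.

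By Jensen's inequality, $\E\log\det(\Id+W_0)\le m\log2$ and $\E\log\chi_i^2\ge\log i+\E\log\chi_1^2\ge\log i-1.28$, where $\chi_i^2$ is a chi-square variable with $i$ degrees of freedom. Hence
\[
\E\log\det(\Id+W_0^{-1})\le m\log2+m\log m-\sum_{i=1}^m\E\log\chi^2_i\le3m .
\]
By Markov's inequality, the probability that the first condition in \eqref{eq:good} holds and the second fails is at most $\eps/3$.

The pair $(u_0,u)$ has the law of $(e(\psi),e(\psi+\psi'))$. Here $e$ is a uniformly random parametrized great circle, $\psi$ is uniform, and $\psi'\in[0,2\rho]$ is independent of both. The tangent space at $e(\psi)$ is spanned by $e'(\psi)$ and $m-1$ fixed vectors. In this basis, $DG(e(\psi))$ is a trigonometric polynomial of degree at most $k$. Lemma \ref{lem:circle} gives $\E\|\Pi_u-\Pi_{u_0}\|^2_{\HS}\le16km\rho$. So the third condition fails with probability at most $16k/R\le\eps/3$.

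Thus $b=\mu(\mathcal G)-\eps/3$ satisfies $\E b\ge\gamma(B)-\eps$. From now on $(\Theta,u_0)$ is fixed.

\paragraph{Two partitions.}
The polynomial map $\widetilde G(u)=G\big(u(3-|u|^2)/2\big)$ has degree at most $3k$. On $S^m$ it agrees with $G$ and has zero radial derivative. We shall apply Lemma \ref{lem:packing} to maps built from $\widetilde G$, in the variable $(u-u_0)/\rho$. Let $Q_0=(2k)^C$ be large enough that $Q_0^m$ dominates the bounds given by Lemmas \ref{lem:volume} and \ref{lem:packing}.

Choose $u_1\in\mathcal G$ with $D(u_1)\le2\inf_{\mathcal G}D$, and let $\mathcal G_1=\{u\in\mathcal G:\|G(u)-G(u_1)\|<\rho\}$. Repeat with $\mathcal G\setminus\mathcal G_1$, and so on. The points $G(u_a)$ are $\rho$-separated, so the process ends with a finite partition of $\mathcal G$. Lemma \ref{lem:packing}, with $G_1=0$ and $G_2=\widetilde G/\rho$, gives the first of the bounds
\begin{equation}\label{eq:kraft}
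\sum_a\frac1{D(u_a)}\le Q_0^m,\qquad D\ge\tfrac12D(u_a)\ \text{ on }\mathcal G_a ,
\end{equation}
and the second holds by construction.

Put $\Pi^\perp=\Id-\Pi_{u_0}$. In each $\mathcal G_a$ choose a maximal set of points whose images under $\Pi^\perp G$ are $\tau$-separated. Apply Lemma \ref{lem:packing} to these points, with $G_1=(\widetilde G-G(u_a))/\rho$ and $G_2=\Pi^\perp\widetilde G/\tau$. The operator $DG\,(\Id+W)^{-1/2}$ is a contraction with the same range as $\Pi_u$. Hence, at each of the chosen points,
\[
\log\frac{\det D_2}{\det D_1}\le R^2\big\|\Pi^\perp DG\,(\Id+W)^{-1/2}\big\|_{\HS}^2\le R^2\|\Pi^\perp\Pi_u\|_{\HS}^2\le m ,
\]
by \eqref{eq:good}. So there are at most $(eQ_0)^m$ chosen points.

Partition $\mathcal G_a$ into Borel sets $U$, one for each chosen point $u_\ast$, with $\|\Pi^\perp(G(u)-G(u_\ast))\|<\tau$ on $U$. Each $U$ satisfies (F1), with $c=F(\Theta u_\ast)$ and $T=c+\operatorname{range}\Pi_{u_0}$.

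\paragraph{The density bound.}
Discard the sets $U\subset\mathcal G_a$ for which
\[
\mu(U)<\frac{\eps}{3\,(eQ_0^2)^m\,D(u_a)} .
\]
By \eqref{eq:kraft}, their total measure is at most $\eps/3$. The remaining sets thus have total measure at least $b$. We check (F2) for them.

For $y\in T$, let $U_y=\{u\in U:\|\pi_TF(\Theta u)-y\|\le\tau\sqrt m\}$. By (F1), $G(U_y)$ has diameter at most $3\tau$. Lemma \ref{lem:volume}, applied to $G/\tau$, gives
\[
\int_{U_y}\det(\Id+R^2W)^{1/2}\,d\mu\le Q_0^m .
\]
By \eqref{eq:good} and \eqref{eq:kraft}, the integrand is at least $R^m(\det W)^{1/2}\ge\frac12R^me^{-5m/\eps}D(u_a)$. Therefore, for $Q=(2k)^{C/\eps}$,
\[
\mu(U_y\,|\,U)\le\frac6\eps\,e^{6m/\eps}Q_0^{3m}R^{-m}\le(Q/R)^m .
\]
A ball of radius $\tau\sqrt m$ in $\R^m$ has volume at least $(2\tau)^m$. By Jensen's inequality, the density of $\tau Z$ at any point is at most $e^{m/2}$ times its average over the ball of that radius about the point. So the density in (F2) is at most $e^{m/2}(Q/R)^m(2\tau)^{-m}\le(Q/\rho)^m$. \qed

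\subsection{Auxiliary lemmas}
The first lemma says that a polynomial family of subspaces turns slowly on average, however badly its basis is conditioned.

\begin{lemma}\label{lem:circle}
Let $E(\psi)$ be a matrix with $m$ columns whose entries are trigonometric polynomials of degree at most $k$, and suppose it has rank $m$ for some $\psi$. Let $\Pi(\psi)$ be the orthogonal projection on its range. Then, for every $\psi'$,
\[
\frac1{2\pi}\int_0^{2\pi}\|\Pi(\psi+\psi')-\Pi(\psi)\|_{\HS}^2\,d\psi\le8km|\psi'| .
\]
\end{lemma}

\begin{proof}
Multiplying by $e^{ik\psi}$, regard $E$ as a polynomial of degree at most $2k$ in $z=e^{i\psi}$, and let $z$ range over $\mathbb C$. Let $\nu(z)$ be the vector of $m\times m$ minors of $E$, divided by their greatest common divisor. It has degree at most $2km$ and never vanishes. Its entries are Pl\"ucker coordinates of the range of $E$, so $\Pi=E(E^\ast E)^{-1}E^\ast$ extends smoothly to $\mathbb C$.

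Away from finitely many points, $\partial_z\Pi=(\Id-\Pi)E'(E^\ast E)^{-1}E^\ast$. Since $\Pi$ is Hermitian,
\begin{align*}
\|\nabla\Pi\|_{\HS}^2=4\|\partial_z\Pi\|_{\HS}^2&=4\Tr\big[(E^\ast E)^{-1}(E')^{\ast}(\Id-\Pi)E'\big]\\
&=4\partial_z\partial_{\bar z}\log\det(E^\ast E)=4\partial_z\partial_{\bar z}\log|\nu|^2 .
\end{align*}
By Green's formula, the integral of this function over $\mathbb C$ is $4\pi\deg\nu\le8\pi km$.

Let $\widehat\Pi_l$ be the Fourier coefficients of $\Pi$ on the unit circle. The harmonic extension to the disc has Dirichlet energy $2\pi\sum_l|l|\,\|\widehat\Pi_l\|_{\HS}^2$, and it minimizes that energy among extensions. So $\sum_l|l|\,\|\widehat\Pi_l\|^2_{\HS}\le4km$. The lemma follows from Parseval's identity and the bound $|e^{il\psi'}-1|^2\le2|l\psi'|$.
\end{proof}

The next lemma removes the dimension of the target space from the two estimates that follow it.

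\begin{lemma}\label{lem:JL}
Let $G$ be a polynomial map of degree at most $k$ from $\R^q$ to a Euclidean space. There is a linear map $L$ into $\R^n$, with $n\le Cq\log(2k)$, such that $|v|\le|Lv|\le2|v|$ whenever $v=G(u)-G(u')$ or $v\in\operatorname{range}DG(u)$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of normalized nonzero differences $G(u)-G(u')$. By (A4), the half-spaces $\{z:z\cdot v\ge0\}$, $v\in\mathcal V$, have VC dimension at most $D=Cq\log(2k)$. The symmetric difference of two of them has Gaussian measure $\angle(v,v')/\pi\ge|v-v'|/\pi$. By (A4), $\mathcal V$ is therefore covered by $(C/t)^{CD}$ balls of radius $t$, for $0<t\le2$. Its Gaussian width is then at most $C\sqrt D$.

For $n=\lceil CD\rceil$, the last statement of (A4) provides a matrix $\Gamma$ with $\big||\Gamma v|-\sqrt n\big|\le\sqrt n/3$ on $\mathcal V$. Take $L=3\Gamma/(2\sqrt n)$. The claim for derivatives follows by passing to the limit in difference quotients.
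\end{proof}

\begin{lemma}\label{lem:volume}
Let $G$ be a polynomial map of degree at most $k$ from $\R^{m+1}$ to a Euclidean space, and let $DG$ be its derivative along $S^m$. If $U\subset\mathcal K$ is Borel and $G(U)$ has diameter at most $3$, then
\[
\int_U\det(\Id+\rho^2DG^TDG)^{1/2}\,d\mu\le(2k)^{Cm}.
\]
\end{lemma}

\begin{proof}
Take $L$ from Lemma \ref{lem:JL}, and consider the map $u\mapsto((u-u_0)/\rho,\,LG(u))$ on $S^m$. Its $m$-dimensional Jacobian is at least $\rho^{-m}$ times the integrand, and it sends $U$ into a ball of radius $7$. By the Cauchy--Binet formula, this Jacobian is at most the sum of the Jacobians of the projections on $m$ coordinates. There are at most $2^{m+1+n}$ such projections. By (A1) and (A2), each contributes at most $2k^m7^m\omega_m$ to the surface integral over $U$. Finally, $\mathcal K$ has area at least $(\rho/2)^m\omega_m$.
\end{proof}

\begin{lemma}\label{lem:packing}
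Let $G_1,G_2$ be polynomial maps of degree at most $k$ from $\R^q$ to Euclidean spaces, and put
\[
D_1=\Id+DG_1^TDG_1,\qquad D_2=D_1+DG_2^TDG_2 .
\]
Suppose that the points $u_a$ satisfy $|u_a|\le1$, $|G_1(u_a)|\le1$, and $|G_2(u_a)-G_2(u_{a'})|\ge1$ for $a\ne a'$. Then
\[
\sum_a\Big(\frac{\det D_1(u_a)}{\det D_2(u_a)}\Big)^{1/2}\le(2k)^{Cq}.
\]
\end{lemma}

\begin{proof}
The idea is to bound the sum by a volume in phase space, and to estimate that volume using the symplectic form.

By Lemma \ref{lem:JL}, we may replace $G_1$ by $L_1(G_1-G_1(u_1))/4$ and $G_2$ by $L_2G_2$. This preserves the hypotheses and changes each term by a factor of at most $C^q$. So we assume that both maps take values in $\R^n$, with $n\le Cq\log(2k)$.

For $u,\alpha\in\R^q$ and $z,\xi\in\R^n$, define
\[
y=G_2(u)+z,\qquad v=\big(u,\ G_1(u),\ z\big),\qquad
\zeta=\big(DG_2^T\xi-DG_1^TDG_1\alpha,\ DG_1\alpha,\ \xi\big).
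\]
Then $\xi\cdot dy=\zeta\cdot dv$ as one-forms. Taking the exterior derivative and then the $n$th exterior power gives
\begin{equation}\label{eq:wedge}
\bigwedge_{i=1}^n(d\xi_i\wedge dy_i)=\sum_{|S|=n}\ \bigwedge_{j\in S}(d\zeta_j\wedge dv_j),
\end{equation}
where $S$ ranges over subsets of $\{1,\dots,q+2n\}$. The first $q+n$ coordinates of $v$ depend only on $u$. So only sets $S$ with at most $q$ of these indices contribute.

Let $\mathcal A\subset\R^{2n}$ be the image under $(y,\xi)$ of the compact set $\{|(\alpha,v,\zeta)|\le3\}$. For $\alpha=D_1^{-1}DG_2^T\xi$, the first block of $\zeta$ equals $\alpha$, and
\[
|\alpha|^2\le|\zeta|^2=\xi^T\big(\Id+DG_2D_1^{-1}DG_2^T\big)\xi .
\]
The matrix on the right has determinant $\det D_2/\det D_1$. Take $u=u_a$, $|z|<1/2$, and $\xi$ in the ellipsoid where the right side is at most $1$. As $a$ varies, this produces disjoint subsets of $\mathcal A$. Thus
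\begin{equation}\label{eq:vollow}
\Vol(\mathcal A)\ge2^{-n}\omega_n^2\sum_a\Big(\frac{\det D_1(u_a)}{\det D_2(u_a)}\Big)^{1/2}.
\end{equation}

For an upper bound, regard $\mathcal H=|(\alpha,v,\zeta)|^2/2$ as a function of $(u,\alpha,y,\xi)$. By Sard's theorem, choose a regular value $w$ of $\nabla_{(u,\alpha)}\mathcal H$ with $|w|\le1$. Then
\[
\Sigma=\{\nabla_{(u,\alpha)}\mathcal H=w,\ |(v,\zeta)|<6\}
\]
is a manifold of dimension $2n$. Given $(y,\xi)\in\mathcal A$, minimize $\mathcal H-w\cdot(u,\alpha)$ over $(u,\alpha)$. This amounts to minimizing the distance from $(\alpha,v,\zeta)$ to a fixed vector of norm $|w|$. So a minimizer exists and has $|(\alpha,v,\zeta)|\le5$, and it lies on $\Sigma$. Hence $\mathcal A$ is contained in the image of $\Sigma$ under $(y,\xi)$. By (A2) and \eqref{eq:wedge},
\[
\Vol(\mathcal A)\le\sum_S\int_\Sigma\Big|\bigwedge_{j\in S}(d\zeta_j\wedge dv_j)\Big| .
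\]

Fix a contributing $S$. A regular preimage of a given point under $(v_S,\zeta_S):\Sigma\to\R^{2n}$ is a nondegenerate solution of $2q+2n$ polynomial equations in $(u,\alpha,z,\xi)$. The $2q$ equations that define $\Sigma$ have degree at most $4k$. At most $2q$ of the others are nonlinear, and these have degree at most $2k$. By (A1) and (A2),
\[
\Vol(\mathcal A)\le2^{q+2n}\,(4k)^{4q}\,6^{2n}\,\omega_{2n}.
\]
Since $\omega_{2n}\le\omega_n^2$ and $n\le Cq\log(2k)$, comparison with \eqref{eq:vollow} proves the lemma.
\end{proof}

\appendix
\section{Background: standard estimates}\label{sec:background}

\begin{itemize}
\item[(A1)] \emph{B\'ezout's inequality} \cite{BCR}. A system of $n$ polynomial equations in $n$ real unknowns, of degrees at most $d_1,\dots,d_n$, has at most $\prod_id_i$ solutions at which the Jacobian is invertible.

\item[(A2)] \emph{The area formula} \cite{Fed}. Let $\Psi$ be a $C^1$ map from an $n$-dimensional manifold to $\R^n$, let $U$ be a Borel subset of the manifold, and let $\varphi\ge0$ be Borel. Then $\int_U\varphi(\Psi)\,|\mathrm{Jac}\,\Psi|=\int\varphi(w)N(w)\,dw$, where $N(w)$ counts the preimages of $w$ in $U$ at which the Jacobian is nonzero.

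\item[(A3)] \emph{Genericity} \cite{GP,BCR}. Given a smooth function on a submanifold of $\R^q$, adding $w_0\cdot u$ to it makes all critical points nondegenerate, for almost every $w_0$. A semialgebraic function on $\R^m$ is $C^2$ outside a closed null set.

\item[(A4)] \emph{VC classes and Gaussian width.} If $a\mapsto f(a,z)$ is a polynomial of degree at most $k$ on $\R^q$ for each $z$, the sets $\{z:f(a,z)\ge0\}$ have VC dimension at most $2q\log_2(12k)$ \cite[Theorem 8.3]{AB}. The next three facts are in \cite[Chapters 8 and 9]{Ver}. For any probability measure and $0<t<1$, a class of VC dimension $D$ is covered by $(2/t)^{CD}$ balls of $L^2$ radius $t$. The Gaussian width $w(\mathcal V)=\E\sup_{v\in\mathcal V}Z\cdot v$ is at most $C\int_0^\infty\sqrt{\log N(\mathcal V,t)}\,dt$, where $N(\mathcal V,t)$ is the Euclidean covering number. If $\mathcal V$ is a symmetric set of unit vectors and $\Gamma$ is a standard Gaussian matrix with $n$ rows, then $\E\sup_{v\in\mathcal V}\big||\Gamma v|-\sqrt n\big|\le Cw(\mathcal V)$.

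\item[(A5)] \emph{Entropy} \cite{CT}. A random vector $g\in\R^m$ with second moment matrix $\Sigma$ has
\[
h(g)\le\tfrac12\log\det(2\pi e\Sigma)\le\tfrac m2\log(2\pi e\Tr\Sigma/m).
\]
If $g$ has a finite second moment and a locally Lipschitz density $q$, then
\[
h(g+tZ)-h(g)\le\frac{t^2}2\int|\nabla\log q|^2q .
\]
The latter follows from de Bruijn's identity, since Fisher information decreases under convolution.
\end{itemize}

\end{document}
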